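\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\eps}{\epsilon}

\title{Matrix Multiplication by Recoil:\\ Near-Quadratic Time and Energy in Frictionless Mechanics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valiant showed that, in idealized classical physics, integer and Boolean products of $n\times n$ matrices (with entries of polylogarithmically many bits) can be computed in $\tilde O(n^2)$ time and energy. We give a simpler proof. One machine, made of slotted bars and pins, computes both products, and it is correct because momentum is conserved. We assume Newtonian mechanics with rigid, frictionless parts, and Valiant's logarithmic cost of precision. His additional assumption, a device that divides material into $n$ nearly equal portions, is not needed.
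\end{abstract}

\section{Introduction}

Imagine $n$ passengers of equal weight on a sled that rests on perfectly smooth ice. Some of them take one step forward. Can you tell how many, without looking at them? You can: the center of mass stays put, so the sled slides backward by an amount proportional to their number. And if they step slowly, the count consumes almost no energy.

Valiant~\cite{Val23} showed that physical systems can multiply $n\times n$ matrices with time and energy both $\tilde O(n^2)$. His integer algorithm postulates a device that divides a unit of material into $n$ portions of size $1/n\pm o(1/n^2)$ in time $O(n)$, and he sketches how a tree of calibrated splitters might provide one. His Boolean algorithm avoids this device. It instead uses synchronized moving agents, a mechanism that distributes energy along a row after each collision, and a further mechanism that resets the array. The sled suggests a question:
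\begin{quote}
\emph{Do both results follow directly from a conservation law, with nothing to divide and nothing to synchronize?}
\end{quote}

We show that they do, for rigid, frictionless parts and with Valiant's costs for fabrication and measurement. Each row of a binary matrix $A$ becomes a sled, on which passenger $j$ steps forward exactly when $A_{i,j}b_j=1$. One push of a handle computes $Ab$, and pulling the handle back resets the machine. The motion is solved exactly by one linear equation, which gives the correctness, the running time and the reset. The whole proof, including fabrication errors, is in Sections~\ref{sec:integer} and~\ref{sec:boolean}.

\section{Related work}

The result and the cost model are due to Valiant~\cite{Val23}. We also keep his outer plan: reduce to binary matrices, build a device for $A$, and amortize its cost over $n$ matrix-vector products. The idea of saving energy by moving slowly is taken from his Boolean algorithm. His paper contains another short quadratic bound, in an abstract model that postulates arbitrarily slow, cheap processes with shared memory. That model is not derived from the physical assumptions.

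Mechanical linear algebra is much older. Wilbur~\cite{Wil36} formed linear combinations with tapes and pulleys, and pins passing through slotted plates were the switching elements of Zuse's Z1~\cite{Roj14}. Lingas and Persson~\cite{LP20} compute Boolean products with $O(n^2)$ mechanical operations on an array with long movable parts; their bound counts operations. Louvet, Omidvar and Serra-Garcia~\cite{LOS24} encode a matrix in the angles of a linkage that maps input displacements to output displacements, with an adder in every cell. Our machine likewise stores entries as angles, but it has no adders.

On the electrical side, the energy advantage of resistive crossbars has been analyzed in circuit models~\cite{AQP16}. The closest relative of our equation~\eqref{eq:recoil} is capacitive summation, in which conservation of charge makes the potential of a floating conductor a weighted sum of input voltages~\cite{SO91}. Our contribution is to use the mechanical counterpart of this effect to prove Valiant's result.

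\section{Advantages of Recoil}

The construction draws on three familiar facts.
\begin{itemize}
\item \textbf{A Slot Multiplies:} A pin that advances $y$ northward in a slot of direction $(a,1)$ also advances $ay$ eastward.
\item \textbf{Recoil Adds:} A free body moves so as to cancel the total displacement of the masses that it carries.
\item \textbf{Slow Motion is Cheap:} A unit force moves a mass of $n^2$ through a unit distance in time $O(n)$, and does one unit of work.
\end{itemize}

\section{Physical Assumptions}\label{sec:assumptions}

\subsection{Precision and Measurement Accuracy}
We use the costs of \cite[Sections 4.1 and 5]{Val23}, where ``cost'' bounds both time and energy. Making a component of mass or length $\ell\pm\eps$ costs $O(\ell+\log(1/\eps))$. Calibrating a constant-size component to accuracy $1/\mathrm{poly}(n)$ and connecting it to its neighbors costs $O(\log n)$. Measuring a length of size $O(1)$ to within $\eps$ costs $O(\log(1/\eps))$. Ordinary bit operations have unit cost.

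\subsection{Classical Mechanics}
Parts obey Newton's laws, with the textbook idealizations: they are rigid, and they slide along straight, level guides without friction or play. Thus a guide exerts no force along its own direction. We pay for all work done on the machine and recover none of it. A stop halts a part inelastically, and setting a latch has constant cost.

Valiant's constructions also have undeforming, frictionless parts of length $\Theta(n)$. One difference is that his stand still, whereas ours slide. We return to this in Section~\ref{sec:elastic}.

\section{Integer Matrix Multiplication}\label{sec:integer}

\begin{theorem}
Under the assumptions of Section~\ref{sec:assumptions}, given $A\in\{0,1\}^{n\times n}$ one can build, in time and energy $O(n^2\log n)$, a machine of size $O(n^2)$ that computes $Ab$ exactly for any sequence of vectors $b\in\{0,1\}^n$, in time and energy $O(n\log n)$ per vector. Consequently, two $n\times n$ matrices of $r$-bit integers can be multiplied in time and energy $O(r^2n^2\log(nr))$, and two Boolean matrices in time and energy $O(n^2\log n)$.
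\end{theorem}

We pad with zeros so that $n$ is a power of two, and write $c=Ab$. We first take the parts to be exact, and then allow fabrication errors.

\paragraph{The Machine.}
Lay $n$ \emph{row bars} on east--west rails. Just above them, lay $n$ \emph{column bars} on north--south rails. Every bar has mass $n$. Where row $i$ crosses column $j$, cut an east--west slot in the column bar and a slot of direction $(A_{i,j},1)$ in the row bar, in (east, north) coordinates. Pass a pin of unit mass through both slots, as in Figure~\ref{fig:crossing}. Along the southern edge place a \emph{handle} of mass $n$, which slides north--south between two stops a unit apart. Everything begins at rest, with the handle at its southern stop. To multiply by $b$:
\begin{enumerate}
\item Latch column bar $j$ to the handle if $b_j=1$, and to the ground if $b_j=0$.
\item Push the handle with unit force until it reaches the northern stop.
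\item Measure the eastward displacement $x_i$ of each row bar to within $1/(16n)$, and output the integer nearest to $-2nx_i$.
\item Pull the handle back to the southern stop with unit force.
\end{enumerate}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.8]
\foreach \val in {0,1} {
\begin{scope}[shift={(8*\val,0)}]
\fill[gray!20] (-2.2,-1.1) rectangle (2.2,1.1);
\draw (-1.2,-1.7) -- (-1.2,1.7) (1.2,-1.7) -- (1.2,1.7);
\draw[line width=6pt,gray,line cap=round] (-0.8*\val,-0.8) -- (0.8*\val,0.8);
\draw[rounded corners=3pt] (-1,-0.14) rectangle (1,0.14);
\fill (0,0) circle (0.13);
\draw[<->] (2.4,0) -- (3.4,0) node[midway,above] {$x_i$};
\draw[<->] (0,1.3) -- (0,2.1) node[midway,right] {$y_j$};
\node at (0,-2.2) {$A_{i,j}=\val$};
\end{scope}}
\end{tikzpicture}
\caption{A crossing, seen from above. The row bar and its slot are shaded, and the column bar and its slot are outlined. When the column moves north, it drives the pin east relative to the row exactly if $A_{i,j}=1$.}
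\label{fig:crossing}
\end{figure}

\paragraph{Correctness.}
When the handle has advanced by $s\in[0,1]$, column bar $j$ has moved north by $y_j=b_js$. The column slot makes pin $(i,j)$ move north by $y_j$ as well, and the row slot then makes it move east by $x_i+A_{i,j}y_j$.

Consider row bar $i$ together with its $n$ pins. The only external horizontal forces on this system come from its rail and from the column slots. All of these guides run east--west, so none exerts an east--west force. The east--west position of the system's center of mass therefore never changes:
\begin{equation}\label{eq:recoil}
nx_i+\sum_{j=1}^n\bigl(x_i+A_{i,j}y_j\bigr)=0,
\qquad\text{that is,}\qquad -2nx_i=c_i\,s .
\end{equation}
In Step 3 we have $s=1$, so the output is $c_i$. Moreover, the displacement of every part is $s$ times a fixed vector of length at most $\sqrt2$. Hence the whole machine stops when the handle does, and Step 4 returns every part to its initial position.

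\paragraph{Time and Energy.}
Each stroke of the handle applies a unit force over a unit distance, and so uses one unit of energy. The total moving mass is at most $4n^2$, so the kinetic energy is $\frac12\mu\dot s^2$ for some $\mu\le 8n^2$ that is constant during the stroke. The handle thus moves like a single body of mass $\mu$, and the stroke takes time $\sqrt{2\mu}\le 4n$. The latches cost $O(n)$ and the measurements cost $O(n\log n)$; scaling a reading by $2n$ is a binary shift.

\paragraph{Fabrication.}
Now let every mass and the handle's travel have relative error at most $\eps$, and let the direction of every guide be off by at most $\eps$. Write $m_i$ and $m_{i,j}$ for the masses of the row bars and pins, and $s$ for the fraction of its travel that the handle has covered. Then $y_j$ is $s$ times a constant $b_j+O(\eps)$. Each pin lies at the intersection of two straight slots that meet at an angle of at least $\pi/4-2\eps$. Its displacement is therefore $x_iu_{i,j}+y_jv_{i,j}$, for constant vectors $u_{i,j}=(1,0)+O(\eps)$ and $v_{i,j}=(A_{i,j},1)+O(\eps)$.

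The kinetic energy $T$ depends only on velocities, and the push and the stops act only on $s$. By Lagrange's equation, the momentum $\partial T/\partial\dot x_i$ remains zero. Integrating it over time gives
\[
\Bigl(m_i+\sum_j m_{i,j}\|u_{i,j}\|^2\Bigr)x_i+\sum_j m_{i,j}\langle u_{i,j},v_{i,j}\rangle\,y_j=0 .
\]
The coefficient of $x_i$ is $2n(1+O(\eps))$ and the last sum is $(c_i+O(n\eps))s$, so $-2nx_i=(c_i+O(n\eps))s$. Take $\eps$ to be a small enough constant times $1/n$ that this error is below $1/4$. Measurement adds at most $1/8$, and rounding recovers $c_i$. Every displacement is still $s$ times a fixed bounded vector. So a stroke still takes time $O(n)$ and energy $O(1)$, the reset is still exact, and errors do not accumulate between products.

Since all displacements are bounded, slots of constant length and bars of constant width and spacing suffice. The machine consists of $O(n^2)$ constant-size pieces, each made and installed at cost $O(\log n)$. This proves the first statement of the theorem.

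\paragraph{From Vectors to Matrices.}
Running the machine on the $n$ columns of a binary matrix $B$ gives $AB$ at total cost $O(n^2\log n)$. For $r$-bit entries, use two's complement to write $A=\sum_{p<r}\pm2^pA^{(p)}$ and $B=\sum_{q<r}\pm2^qB^{(q)}$ with binary matrices $A^{(p)},B^{(q)}$. Then $AB=\sum_{p,q}\pm2^{p+q}A^{(p)}B^{(q)}$ requires $r^2$ binary products. If the terms are added in order of increasing $p+q$, each addition involves only $O(\log(nr))$ bits per entry. The total cost is $O(r^2n^2\log(nr))$.

\section{Boolean Matrix Multiplication}\label{sec:boolean}

No second construction is needed, because $\bigvee_j(A_{i,j}\wedge b_j)=1$ exactly when $c_i>0$. The same machine gives each Boolean matrix-vector product at cost $O(n\log n)$, and a Boolean matrix product at cost $O(n^2\log n)$. This completes the proof of the theorem. \qed

\medskip
Like Valiant's Boolean algorithm, this one divides no material. It can also keep to his scale of $1/n$ for velocities. Extend $A$ to a $2n\times2n$ matrix and $b$ to length $2n$ by filling in ones, and subtract $n$ from the outputs. By~\eqref{eq:recoil}, every part that moves then does so at a constant fraction of the handle's speed or more, and the handle reaches speed $\Omega(1/n)$.

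\section{Relaxing the Physical Model}\label{sec:elastic}

This section is not needed for the theorem. A rigid bar transmits force instantly, and one might suspect that this is the source of the savings. We check that the same bounds hold for elastic bars, assuming exact parts and drives, and polynomially many products.

Cut every bar into $n$ unit masses, one per crossing, joined by unit springs. In place of the handle, attach the end of column $j$ by a unit spring to a point driven along $b_js(t)$. Write the displacements of the $2n^2$ pieces as $sw+z$, where $sw$ is the rigid motion found above. Then $\|w\|=O(n)$ and
\[
M\ddot z+Kz=-\ddot s\,Mw .
\]
The mass matrix $M$ has the quadratic form $\dot x^2+2\dot y^2+(\dot x+A_{i,j}\dot y)^2$ at each crossing, so $I\preceq M\preceq4I$. The stiffness matrix $K$ is a direct sum of path Laplacians, with one end fixed for each column, and its nonzero eigenvalues lie in $[4/(9n^2),4]$.

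In an $M$-orthonormal basis of normal modes, $\ddot z_k+\omega_k^2z_k=-\ddot s\,w_k$. The modes with $\omega_k=0$ are translations of whole rows. For these, \eqref{eq:recoil} says that $w_k=0$, so they are never excited. The other modes have $1/(3n)\le\omega_k\le2$, and $\xi_k=\dot z_k+\mathrm{i}\omega_kz_k$ satisfies
\begin{equation}\label{eq:mode}
\frac{d}{dt}\bigl(e^{-\mathrm{i}\omega_kt}\xi_k\bigr)=-w_k\,\ddot s\,e^{-\mathrm{i}\omega_kt}.
\end{equation}

We suppress vibration by smoothing the stroke, a standard technique in motion control (see, e.g.,~\cite{SS90}). Let $|\dot s|$ be the density of a sum of $h\ge2$ independent uniform variables on $[0,12n]$. Its Fourier transform at $\omega_k$ has modulus at most $(6n\omega_k)^{-h}\le2^{-h}$. Integrating~\eqref{eq:mode} by parts, a complete stroke increases the amplitude $|\xi_k|/\omega_k$ by at most $2^{-h}|w_k|$. For a suitable $h=O(\log n)$, the vector of amplitudes therefore has norm at most $1/(16n)$ after each of polynomially many strokes. So does $z$, and all readings round correctly.

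A stroke takes time $O(n\log n)$. During it, $\int|\ddot s|\,dt\le1/(6n)$, so~\eqref{eq:mode} gives $z^{\mathsf T}Kz\le\sum_k|\xi_k|^2=O(1)$. This is the sum of the squared spring tensions. By Cauchy--Schwarz, the $n$ driving forces have total magnitude $O(\sqrt n)$, and the stroke uses energy $O(\sqrt n)$.

\section{Concluding Thoughts}

In the rigid machine, the $n^2$ multiplications and additions of a matrix-vector product take only $O(1)$ energy in total. The rest is spent on setting the input and reading the output. We make no claim of practicality: real rails have friction, and the logarithmic cost of precision fails at atomic scales, as it does in~\cite{Val23}. It would be interesting to know how much of the saving survives when accuracy $\eps$ costs a power of $1/\eps$.

\end{document}
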